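# Change-Point Detection in Time Series Using Minimal $\ell_0$ Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the order of the smallest penalty with which $\ell_0$-penalized least squares recovers the structural breaks of a regression with strongly mixing regressors and errors. The minimal penalty is an explicit function of the regime length, the tails and the mixing rate, and it does not depend on the number of breaks $m^*$. We allow any number of moments above two, any polynomial mixing rate and unbounded jumps. With $4q$ moments and geometric mixing, the condition $\lambda\gg m^*T^{1/q}$ of Prokhorov, Radchenko, Semenov and Skrobotov (2024) is replaced by $\lambda\gg T^{1/(2q)}(\log T)^{1-1/(2q)}$, which is also necessary for uniform consistency. The same quantity is the minimax signal threshold for counting breaks. A length-dependent penalty lowers the signal required in their setting from $m^*\sqrt T$ to $\log T$. We also obtain sharper rates for the break dates and an oracle property for the coefficients.

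## 1 Introduction

Least squares is the standard tool for dating structural breaks in econometrics (Bai and Perron, 1998, 2003), and the number of breaks is often chosen by penalizing the sum of squares. For independent Gaussian observations a logarithmic penalty is enough (Yao, 1988). Lavielle and Moulines (2000) and Kühn (2001) treated mean shifts with dependent errors, using larger penalties. Since a larger penalty hides weaker breaks, it matters how large the penalty has to be.

Prokhorov, Radchenko, Semenov and Skrobotov (2024), henceforth PRSS, compute the $\ell_0$-penalized estimator by mixed integer optimization and study it under the mixing assumptions of Qian and Su (2016). Their Theorem 1 gives consistency for the number of breaks, the dates and the coefficients. Both the penalty and the signal it requires are proportional to the number of breaks, and the signal must also exceed $\sqrt T$.

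Sharper results are known in other settings. For mean shifts in independent sub-Gaussian noise, Wang, Yu and Rinaldo (2020) show that a penalty of order $\log T$ is nearly optimal, and Verzelen et al. (2023) reach the optimal rates with a penalty that depends on the regime lengths. Cho and Kirch (2022) allow heavy tails and dependence in the mean-shift model, using a two-stage method. Under heavy tails they require a polynomial signal at every regime length. They point out that length-dependent penalties were available only for light tails, and detection lower bounds only for independent sub-Gaussian errors.

For regression, Xu et al. (2024) analyze an $\ell_0$ estimator followed by a refinement step. They allow high dimension but assume a fixed number of bounded breaks, sub-Weibull tails and exponentially decaying dependence. Moving-sum methods are studied by Kirch and Reckrühm (2024) and Cho and Owens (2024), and a tail-robust scan is studied in arXiv:2612.22385.

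In this paper we determine the minimal penalty $\lambda^*(n)$ for a regime of length $n$, with matching upper and lower bounds. To our knowledge, this is the first such result for regressions with mixing, heavy-tailed data. The table compares the conditions under $4q$ moments, geometric mixing, a nondegenerate design and bounded jumps. Here $J_j$ is the size of break $j$, $w_j$ is the length of the shorter adjacent regime, and $\Lambda_T\asymp T^{1/(2q)}(\log T)^{1-1/(2q)}$.

| | PRSS | Same estimator, this paper | Length-dependent penalty |
|---|---|---|---|
| Moments | $q\ge2$ (implicitly) | $q>1/2$ | $q>1/2$ |
| Penalty | $\lambda\gg m^*T^{1/q}$ | $\lambda\gg\Lambda_T$ | $\lambda(n)\gg\lambda^*(n)$ |
| Signal | $\min_jJ_j^2\cdot\min_jw_j\gg m^*\sqrt T$ | $J_j^2w_j\gg\Lambda_T$ | $J_j^2w_j\gg\log(eT/w_j)+\Lambda_T^2/w_j$ |

We compare the minimizer with local modifications of itself, an idea used for mean shifts by Wang, Yu and Rinaldo (2020) and Verzelen et al. (2023). The added difficulty here is that a short stretch of data can have a singular design and can carry noise far above the penalty. We handle such stretches through the normal equations. Our probability bounds use blocking and coupling in the manner of Rio (2017).

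Section 2 defines the estimator, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendices.

## 2 Methodology

We observe
$$y_t=x_t^\top\beta_t^*+u_t,\qquad t=1,\dots,T,$$
where $x_t\in\mathbb R^p$ and $p$ is fixed. The coefficient equals $\alpha_j^*$ on the regime $R_j=[T_{j-1}^*,T_j^*)$, $j=1,\dots,m^*+1$, where $T_0^*=1$ and $T^*_{m^*+1}=T+1$. All intervals are intervals of integers.

Choose a minimal length $h\ge1$ and a penalty function $\lambda:\{h,\dots,T\}\to(0,\infty)$. Our estimator is any minimizer of
$$\sum_{A\in\mathcal A}\Big\{\sum_{t\in A}(y_t-x_t^\top b_A)^2+\lambda(|A|)\Big\}\tag{1}$$
over vectors $b_A\in\mathbb R^p$ and partitions $\mathcal A$ of $\{1,\dots,T\}$ into intervals of length at least $h$. We call the selected intervals *segments*. We write $\widehat m$, $\widehat T_j$ and $\widehat\alpha_j$ for the estimated number of breaks, dates and coefficients. No upper bound is placed on $\widehat m$.

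**Remark 1.** For $h=1$ and constant $\lambda$, (1) is the estimator in Theorem 1 of PRSS. A larger $h$ corresponds to the spacing constraints in their Remark 2, applied also to the first and last segments. For any $\lambda(\cdot)$, (1) can be minimized exactly by dynamic programming over the $O(T^2)$ intervals.

## 3 Asymptotic properties

Let
$$I_j=|R_j|,\qquad I_{\min}=\min_jI_j,\qquad J_j=\|\alpha^*_{j+1}-\alpha^*_j\|,\qquad w_j=I_j\wedge I_{j+1}.$$
Put $\zeta_t=\|x_t\|^2+u_t^2$, and let $\alpha_{\rm mix}(\cdot)$ be the strong mixing coefficients of $\{(x_t,u_t)\}$. The positive constants $K,s,a,b,\gamma,\kappa$ below are fixed. Everything else, including the law of the data, may depend on $T$, so our conclusions hold uniformly over models. Stationarity is not assumed.

**Assumption A1.** For all $t$, $E(x_tu_t)=0$. In addition, one of the following holds for all $t$ and all $k\ge1$:

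- (a) $E\zeta_t^s\le K$ with $s>1$, and $\alpha_{\rm mix}(k)\le Ke^{-bk}$;
- (b) $E\zeta_t^s\le K$ with $s>1$, and $\alpha_{\rm mix}(k)\le Kk^{-a}$ with $a(s-2)\ne s$;
- (c) $E\exp(\zeta_t^\gamma/K)\le2$, and $\alpha_{\rm mix}(k)\le Ke^{-bk}$.

**Assumption A2.** There is an integer $n_0\in[1,T]$ such that the smallest eigenvalue of $\sum_{t\in A}E(x_tx_t^\top)$ is at least $\kappa|A|$ for every interval $A$ with $|A|\ge n_0$.

The tails and the dependence enter our results through one function:
$$\Lambda(N)=\begin{cases}N^{1/s}(\log eN)^{1-1/s}&\text{in case (a)},\\ N^{(a+s)/(s(a+1))}&\text{in case (b)},\\ (\log eN)^{1+1/\gamma}&\text{in case (c)}.\end{cases}$$
Set $\Lambda_T=\Lambda(T)\vee n_0$ and $\bar n=n\vee\Lambda_T$, and define
$$\lambda^*(n)=\log\frac{eT}{\bar n}+\frac{\Lambda_T^2}{\bar n}.\tag{2}$$
In particular, $\lambda^*(1)\asymp\Lambda_T$. The rates of convergence are expressed through
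$$\psi_k(d)=\sqrt{d\log ek}+\Lambda(kd),\qquad \rho(k,J)=\min\{d\in\mathbb N:\ d\ge1,\ \psi_k(d)\le Jd\}.$$

**Assumption A3.**

- (i) $\lambda(n)$ is nonincreasing, $\bar n\lambda(n)$ is nondecreasing, and $\min_{h\le n\le T}\lambda(n)/\lambda^*(n)\to\infty$.
- (ii) $\min_{1\le j\le m^*}J_j^2w_j/\lambda(w_j)\to\infty$. This condition is void if $m^*=0$.
- (iii) $h+n_0+\psi_{m^*+1}(I_{\min})=o(I_{\min})$.

Part (i) holds for a constant penalty $\lambda\gg\lambda^*(h)$. It also holds for $\lambda(n)=\omega_T\lambda^*(n)$, where $\omega_T\to\infty$ arbitrarily slowly.

Part (iii) is mild. If $m^*$, $h$ and $n_0$ are bounded, it says only that $I_{\min}\to\infty$. If $m^*\ge1$ and the jumps are bounded, then (i) and (ii) give $w_j\bar w_j\gg\Lambda_T^2$, so $I_{\min}\gg\Lambda_T$. In that case (iii) reduces to $h=o(I_{\min})$, because $(m^*+1)I_{\min}\le T$.

**Theorem 1.** *Suppose that Assumptions A1–A3 hold.*

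*(i) $P(\widehat m=m^*)\to1$ and $\max_j|\widehat T_j-T_j^*|/w_j=o_p(1)$.*

*(ii) Let $\mathcal J\subset\{1,\dots,m^*\}$ be a nonrandom set with $k\ge1$ elements, and let $J=1\wedge\min_{j\in\mathcal J}J_j$. For every $\tau_T\to\infty$,*
$$P\Big(\max_{j\in\mathcal J}|\widehat T_j-T_j^*|<n_0\vee\tau_T\rho(k,J)\Big)\to1.$$

*(iii) Let $j=j_T$ be nonrandom, and suppose that the jumps at the ends of $R_j$ are bounded. If $\widetilde\alpha_j$ is the least squares estimator computed on the true regime $R_j$, then*
$$\widetilde\alpha_j-\alpha_j^*=O_p\Big(\frac{\psi_1(I_j)}{I_j}\Big),\qquad \widehat\alpha_j-\widetilde\alpha_j=o_p\Big(\frac{\psi_1(I_j)}{I_j}\Big)+O_p\Big(\frac{n_0}{I_j}\Big).$$

*Proof:* See Appendix B.

**Remark 2.** We have $\psi_1(d)\asymp\sqrt d$ in case (a) with $s>2$, in case (b) with $a(s-2)>s$, and in case (c). Suppose that one of these holds and that $n_0$ is bounded. Then, however many breaks there are,
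$$\widehat T_j-T_j^*=O_p(1+J_j^{-2}).$$
With bounded jumps we also have $\sqrt{I_j}(\widehat\alpha_j-\widetilde\alpha_j)=o_p(1)$, so any central limit theorem for $\widetilde\alpha_j$ carries over to $\widehat\alpha_j$. No refinement step is needed. For $k$ dates simultaneously, case (a) gives
$$\rho(k,J)\asymp J^{-2}\log ek+(k/J^s)^{1/(s-1)}\log(ek/J).$$
The first term is unavoidable even for Gaussian errors (Verzelen et al., 2023).

**Remark 3.** Theorem 1 contains Theorem 1 of PRSS for polynomial tails and for exponential tails with $\gamma<\infty$. To see this, take $h=1$, $s=2q$ and $n_0=\lceil T\delta_T\rceil$ in their notation, with $m^*\ge1$. They assume $n_0\gtrsim T^{1/q}$ or $n_0\gtrsim(\log T)^{1+2/\gamma}$, and they set $c_\delta=6$ or $c_\delta=1$, respectively.

In both cases $\lambda^*(1)\asymp n_0$. Their conditions $m^*n_0\ll\lambda\ll J_{\min}^2I_{\min}$ and $J_{\max}=O(1)$ therefore imply A3. Their Assumption A3(i) gives
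$$\psi_{m^*}(n_0)^2\lesssim n_0(\log T)^{c_\delta}=o(J_{\min}^2n_0^2).$$
Hence $\rho(m^*,1\wedge J_{\min})=o(n_0)$, and part (ii) yields their bound $T\delta_T$. Part (iii) yields their coefficient rate, because they assume $n_0=O(I_{\min}^{1/2})$. Their case $\gamma=\infty$ is covered in the same way when $T\delta_T\ge(\log T)^{1+\epsilon}$ for some $\epsilon>0$.

**Remark 4.** With polynomial tails, the assumptions of PRSS force $I_{\min}\gtrsim T^{2/q}$, and hence $q\ge2$. They also force $m^*=o(T^{1/4})$. For the same estimator and equally spaced jumps of fixed size, Theorem 1 allows any $m^*=o(T/\Lambda_T)$. Moreover, $\Lambda_T^2=O(I_{\min})$ throughout their setting. The penalty $\omega_T\lambda^*(n)$ therefore needs only $J_j^2w_j\gg\omega_T\log(eT/w_j)$ there.

We now show that the conditions on the penalty and the signal cannot be weakened in order.

**Theorem 2.** *Fix one case of A1, with $K$ sufficiently large, and let $p=n_0=\kappa=1$. The suprema below are over models satisfying A1 and A2. There is $c>0$ with the following properties.*

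*(i) Let $\lambda(\cdot)$ be nonincreasing, and suppose that $\lambda(n)\le c\lambda^*(n)$ for some $n=n_T\ge h$ with $n=o(T)$. Then*
$$\liminf_{T\to\infty}\ \sup_{m^*=0}P(\widehat m\ge1)>0.$$
*In cases (a) and (b), this holds for every finite $c$ if $\Lambda_T^2/\bar n\ge\log(eT/\bar n)$.*

*(ii) There is $\ell_T\to\infty$ such that*
$$\liminf_{T\to\infty}\ \inf_{\widetilde m}\ \sup P(\widetilde m\ne m^*)>0.$$
*Here the infimum is over all estimators, and the supremum is over models with $m^*\in\{0,2\}$, $I_{\min}\ge\ell_T$ and $J_j^2w_j\ge c\Lambda_T$ for every break. In cases (a) and (b), this holds for every finite $c$.*

*Proof:* See Appendix C.

**Remark 5.** In cases (a) and (b), the two theorems give exact characterizations.

- The PRSS estimator avoids spurious breaks, uniformly over the models without breaks, if and only if $\lambda/\Lambda_T\to\infty$.
- Over the class in Theorem 2(ii), with $c\Lambda_T$ replaced by $e_T$, a uniformly consistent estimator of $m^*$ exists if and only if $e_T/\Lambda_T\to\infty$. The PRSS estimator with $\lambda=(e_T\Lambda_T)^{1/2}$ is then such an estimator.

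Thus even the logarithmic factor in case (a) is needed.

**Remark 6.** Assumption A3(ii) is necessary for (1), up to a constant. Take $x_t=1$, $u_t=0$, and a central regime of length $w\le T/4$ on which the coefficient is raised by $J$. The fit without breaks costs at most $J^2w+\lambda(T)$. A three-segment fit whose middle segment has length at most $2w$ costs at least $\lambda(w)/2+\lambda(T)$. So the conclusion of Theorem 1(i) fails if $J^2w<\lambda(w)/2$.

## 4 Conclusion

The function (2) gives the order of the minimal penalty for least squares segmentation at every length $n=o(T)$. It also gives the signal that this method needs, and it does not involve the number of breaks.

The signal condition is optimal among all estimators at two ends of the range. For short regimes with large jumps, this is Theorem 2(ii). When the logarithm dominates in (2), the condition matches the Gaussian lower bound of Verzelen et al. (2023). At intermediate lengths we prove sharpness only within the family (1), and robust losses may do better there. We have not addressed a data-driven choice of $\Lambda_T$.

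## Appendices

### Appendix A: Preliminaries

The letters $c$ and $C$ denote positive constants that may change from line to line. We use four known results.

**(F1)** Let $Y$ be real with $\|Y\|_s<\infty$, and let $\alpha$ be its strong mixing coefficient with a σ-field $\mathcal F$. Using an independent uniform variable $U$, one can construct a $\sigma(\mathcal F,Y,U)$-measurable copy $Y'$ of $Y$ that is independent of $\mathcal F$ and satisfies $E|Y-Y'|\le C\|Y\|_s\alpha^{1-1/s}$ (Peligrad, 2002; Dedecker and Prieur, 2004).

**(F2)** For $s>2$, two variables with mixing coefficient $\alpha$ satisfy Davydov's inequality $|\mathrm{Cov}(X,Y)|\le C\alpha^{1-2/s}\|X\|_s\|Y\|_s$ (see Rio, 2017).

**(F3)** Let the $Y_i$ be independent and centered, and let $M=\max_l|\sum_{i\le l}Y_i|$. For $1<r\le2$, we have $EM\le C(\sum E|Y_i|^r)^{1/r}$, by von Bahr and Esseen (1965) and Doob's inequality. For $s>2$, the Fuk–Nagaev inequality (Nagaev, 1979) and Etemadi's maximal inequality give
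$$P(M\ge x)\le Cx^{-s}\sum E|Y_i|^s+C\exp\Big(-cx^2\Big/\sum EY_i^2\Big).$$

**(F4)** Let the $\xi_t$ be centered and geometrically strongly mixing, with $E\exp(|\xi_t|^\gamma/C)\le2$. Put $\gamma'=\gamma/(1+\gamma)$. By Theorem 1 and the remarks following it in Merlevède, Peligrad and Rio (2011), for $n\ge4$ and $x\ge C$,
$$P\Big(\max_{l\le n}\Big|\sum_{t\le l}\xi_t\Big|\ge x\Big)\le n\exp(-cx^{\gamma'})+2\exp(-cx^2/n).$$

Let $g_N(d)=\sqrt{d\log(eN/d)}$. This function is increasing on $(0,N]$.

**Lemma 1.** *Let $\xi_1,\dots,\xi_N$ be centered real variables satisfying the mixing and tail bounds of A1, with $|\xi_t|$ in place of $\zeta_t$. Then, with the maximum taken over intervals,*
$$E\max_{A}\frac{|\sum_{t\in A}\xi_t|}{g_N(|A|)+\Lambda(N)}\le C.$$

*Proof.* The claim is trivial for bounded $N$, so let $N$ be large. Write $g=g_N$ and $\Lambda=\Lambda(N)\ge g(1)$, and set $\xi_t=0$ for $t>N$.

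*A covering.* Let $d_0\le N$ be the largest power of two with $g(d_0)\le\Lambda$. For each scale $d=2^id_0\le N$, consider the at most $2N/d$ windows $(ld,(l+4)d]$ with $0\le l<N/d$. Put $x_d=z\{g(d)+\Lambda\}$.

Assign each interval $A$ to the smallest scale with $|A|<2d$. Then $A$ lies in a window of that scale, and $x_d\le2z\{g(|A|)+\Lambda\}$. A sum over $A$ is a difference of two partial sums of that window. It is therefore enough to bound, by an integrable function of large $z$, the probability that some partial sum in some window exceeds its $x_d$.

For $i\ge1$ we have $g(2^id_0)^2\ge2^{i-1}g(2d_0)^2/i\ge2^{i-1}\Lambda^2/i$. Also $x_d^2/d\ge z^2\log(eN/d)$. Hence, for large $z$,
$$\sum_d(\Lambda/x_d)^s\le Cz^{-s},\qquad \sum_d\frac Nd\exp(-cx_d^2/d)\le Ce^{-cz^2}.\tag{3}$$

*Case (c).* Apply (F4) to each window. Since $\Lambda^{\gamma'}=\log eN$, the first terms sum to at most
$$CN\log(eN)\,(eN)^{-cz^{\gamma'}}\le C\exp(-cz^{\gamma'}/2)$$
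for large $z$. The second terms are bounded by (3).

*Cases (a) and (b).* Let $\ell=\lceil b^{-1}\log eN\rceil$ in case (a) and $\ell=\lceil N^{1/(a+1)}\rceil$ in case (b). In both cases,
$$\alpha_{\rm mix}(\ell)\le K\ell/N,\qquad \Lambda\asymp\ell(N/\ell)^{1/s}.$$
Split the sample into at most $2N/\ell$ blocks of length $\ell$. Let $Y_i$ and $V_i$ be the sums of $\xi_t$ and of $|\xi_t|$ over block $i$. Since $\|V_i\|_s\le C\ell$, we have $E\max_iV_i\le C\Lambda$.

Apply (F1) successively along the odd blocks, and separately along the even blocks. This gives copies $Y_i'$ that are independent within each parity and satisfy
$$\sum_iE|Y_i-Y_i'|\le CN(\ell/N)^{1-1/s}\le C\Lambda.$$
An interval consists of whole blocks and at most two partial blocks. So it remains to bound sums of consecutive $Y_i'$ of one parity. There are three possibilities.

- If $s\le2$, (F3) bounds their expected maximum by $C(N\ell^{s-1})^{1/s}\le C\Lambda$.
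- If $s>2$ and $a(s-2)<s$ in case (b), then (F2) gives $\sum_iEY_i^2\le CN\ell^{1-a(1-2/s)}\le C\Lambda^2$. Now use (F3) with $r=2$.
- Otherwise (F2) gives $EY_i^2\le C\ell$. Apply the tail bound in (F3) to the blocks contained in each window. At scale $d$, the total probability is at most
$$CN\ell^{s-1}x_d^{-s}+C(N/d)\exp(-cx_d^2/d).$$
Since $N\ell^{s-1}\asymp\Lambda^s$, (3) completes the proof. ∎

Let $Z_t=(x_t^\top,u_t)^\top(x_t^\top,u_t)$, and let $\Delta_A=\|\sum_{t\in A}(Z_t-EZ_t)\|$ in the operator norm.

**Lemma 2.** *Suppose that A1 holds.*

*(i) $E\max_A\Delta_A/\{g_T(|A|)+\Lambda_T\}\le C$.*

*(ii) Given at most $k$ nonrandom intervals of length at most $d$, the maximum of $\Delta_A$ over all their subintervals has expectation at most $C\psi_k(d)$.*

*Proof.* For (i), apply Lemma 1 to each entry of $Z_t-EZ_t$, with a larger $K$. For (ii), list the union of the intervals in increasing order and pad the resulting sequence with zeros to length $N=kd$. Deleting indices does not increase the mixing coefficients. Each subinterval $A$ remains an interval, and $g_N(|A|)\le\sqrt{d\log ek}$. Now apply Lemma 1. ∎

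Finally, the formulas for $\Lambda$ show that, for some $\theta<1$,
$$\psi_k(\tau d)\le C\tau^\theta\psi_k(d)\qquad\text{for all }\tau,k,d\ge1.\tag{4}$$

### Appendix B: Proof of Theorem 1

**Notation.** For an interval $A$, put
$$G_A=\sum_{t\in A}x_tx_t^\top,\qquad S_A=\sum_{t\in A}x_tu_t,\qquad f_A(v)=v^\top G_Av-2v^\top S_A.$$
If $A\subset R_j$, the coefficient $\alpha_j^*+v$ has sum of squares $\sum_Au_t^2+f_A(v)$ on $A$. We call $f_A(v)$ the *excess loss*.

Let $X$ be the design matrix on $A$, let $\Pi u$ be the projection of the errors on its column space, and put $\Xi_A=\|\Pi u\|^2$. Then $f_A(v)+\Xi_A=\|\Pi u-Xv\|^2$ and $S_A-G_Av=X^\top(\Pi u-Xv)$. Therefore, even when $G_A$ is singular,
$$f_A(v)\ge-\Xi_A\ge-\sum_{t\in A}u_t^2,\qquad \|S_A-G_Av\|^2\le\|G_A\|\{f_A(v)+\Xi_A\}.\tag{5}$$

By A3(i), for $h\le n\le n'$,
$$\lambda(n')\le\lambda(n)\le(\bar n'/\bar n)\lambda(n')\le(n'/n)\lambda(n').\tag{6}$$
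In particular, lengthening a segment never increases its penalty. For large $T$, the function $\lambda^*$ satisfies (6) for all $1\le n\le n'\le T$, and $\Lambda_T^2/\bar n\le\lambda^*(n)\le C\Lambda_T$.

**A good event.** By A3, we can choose $\eta=\eta_T\to0$ such that
$$h+n_0\le\eta I_{\min},\qquad \psi_{m^*+1}(I_{\min})\le\eta^3I_{\min},\qquad \lambda(w_j)\le\eta^3J_j^2w_j\ \text{ for all }j.$$
Let $N_j=[T^*_{j-1}-I_j,\,T_j^*+I_j)\cap[1,T]$. Fix $z\ge1$, and let $\mathcal E$ be the event that
$$\Delta_A\le z\{g_T(|A|)+\Lambda_T\}\ \text{ for all }A,\qquad \Delta_A\le\eta^2I_j\ \text{ for all }j\text{ and }A\subset N_j.$$

By Lemma 2(i), the first requirement fails with probability at most $C/z$. For the second, group the regimes according to $2^iI_{\min}\le I_j<2^{i+1}I_{\min}$. Lemma 2(ii) and (4) give
$$E\max_j\max_{A\subset N_j}\frac{\Delta_A}{I_j}\le C\sum_{i\ge0}\frac{\psi_{m^*+1}(6\cdot2^iI_{\min})}{2^iI_{\min}}\le C\eta^3.$$
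Hence $P(\mathcal E^c)\le C/z+C\eta$. Since $z$ is arbitrary, it suffices to work on $\mathcal E$ with $T$ large. From now on constants may depend on $z$, and all $o(\cdot)$ bounds are deterministic and uniform in $j$.

For $|A|=n$, the first requirement gives $\Delta_A^2\le C\bar n\lambda^*(n)\le C\bar n\Lambda_T$. So for some $C_1\ge1$,
$$\|G_A\|\le C\bar n,\qquad G_A\succeq\tfrac12\kappa n\ \text{ if }n\ge C_1\Lambda_T,\qquad \Xi_A\le C\lambda^*(n).\tag{7}$$
For the last bound, use $\Xi_A\le2\Delta_A^2/(\kappa n)$ when $n\ge C_1\Lambda_T$. Otherwise use $\Xi_A\le\sum_Au_t^2\le C\Lambda_T\le C\lambda^*(n)$. In particular, $\Xi_A=o(\lambda(|A|))$ whenever $|A|\ge h$.

The second requirement gives, for $A\subset N_j$,
$$\|G_A\|\le C(|A|+\eta I_j),\qquad G_A\succeq\tfrac12\kappa|A|\ \text{ if }|A|\ge\eta I_j.\tag{8}$$
An interval within distance $w_j$ of $T_j^*$ lies in both $N_j$ and $N_{j+1}$. For such intervals (8) also holds with $w_j$ in place of $I_j$.

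We also have
$$\|G_A\|\Xi_A\le C\bar n\lambda^*(n)\ \text{ if }|A|\le n,\qquad \|G_A\|\Xi_A\le CI_j\lambda^*(I_j)\ \text{ if }A\subset N_j,\ |A|\le I_j.\tag{9}$$
The first bound follows from (7), because $\bar n\lambda^*(n)$ is nondecreasing. It implies the second when $I_j\ge\Lambda_T$. When $I_j<\Lambda_T$, use (8) and $\lambda^*(|A|)=\lambda^*(I_j)$.

**Claim 1: the number of breaks.** Put $r_j=\lceil\eta w_j\rceil$, so that $h\le r_j\le2\eta w_j$.

*Step 1. There is an estimated break at distance less than $2r_j$ from $T_j^*$.*

Suppose not. Then one segment, with some coefficient $\beta$, contains $[T_j^*-2r_j,T_j^*+2r_j)$. Make $[T_j^*-r_j,T_j^*)$ and $[T_j^*,T_j^*+r_j)$ separate segments and give them their true coefficients.

The four resulting segments have length at least $r_j$. By (6), their penalties total at most $4\lambda(r_j)\le4\eta J_j^2r_j$. On the other hand, $f_A(v)\ge\frac12v^\top G_Av-2\Xi_A$. So by (8) the loss falls by at least
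$$\frac{\kappa r_j}4\big(\|\beta-\alpha_j^*\|^2+\|\beta-\alpha^*_{j+1}\|^2\big)-o(\lambda(r_j))\ge\Big(\frac\kappa8-o(1)\Big)J_j^2r_j.$$
This contradicts optimality.

*Step 2. Each regime has a main segment.*

Suppose that two adjacent segments $B$ and $B'$ lie inside $R_j$. Merge them and use the coefficient $\alpha_j^*$. This saves at least $\lambda(|B|)\vee\lambda(|B'|)$ in penalty and costs at most $\Xi_B+\Xi_{B'}$, which is of smaller order. Hence at most one segment lies inside $R_j$. At most one more crosses each end of $R_j$.

Choose a segment $\widehat R_j$ whose intersection $C_j=\widehat R_j\cap R_j$ is longest, and call it the *main segment* of $R_j$. Then $|C_j|\ge I_j/3$. We call the at most two components of $\widehat R_j\setminus R_j$ *overhangs*.

If $\widehat R_j$ crosses $T_j^*$, the break found in Step 1 lies to the right of $T_j^*$, because $2r_j<I_j/3$. So the right overhang has length less than $2r_j$. Likewise, the left overhang has length less than $2r_{j-1}$. In particular, different regimes have different main segments. Write $\alpha_j^*+v_j$ for the coefficient fitted on $\widehat R_j$.

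*Step 3. The main segments are fitted accurately:*
$$I_j\|v_j\|^2=o(\lambda(I_j)),\qquad \max_{A\subset R_j}|f_A(v_j)|=o(\lambda(I_j)).\tag{10}$$

Consider a right overhang $O=[T_j^*,t_1)$. The coefficient error on it is $e_O=\alpha_j^*+v_j-\alpha^*_{j+1}$. Let $t_2\ge t_1$ be the left endpoint of $C_{j+1}$, and let $n=\lceil w_j/10\rceil$.

Replace the fit on $[T_j^*-n,\,t_2+n)$ by the true coefficients, using two segments. These two segments and the remainders of $\widehat R_j$ and $\widehat R_{j+1}$ all have length at least $n\ge h$. Their penalties total at most $4\lambda(n)\le40\lambda(w_j)$, and the new excess loss on the window is zero.

Under the original fit, the window consists of three kinds of pieces:

- the overhang $O$;
- two end pieces of length $n$, each with excess loss at least $-o(\lambda(n))$;
- possibly one segment $[t_1,t_2)$, whose excess loss plus its own penalty is nonnegative.

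Optimality therefore gives $f_O(e_O)\le C\lambda(w_j)$. By (5), (8), (9) and (6),
$$\|S_O-G_Oe_O\|^2\le C\eta w_j\lambda(w_j)+CI_j\lambda^*(I_j)=o(I_j\lambda(I_j)).$$
The same argument applies to a left overhang.

The normal equations on $\widehat R_j$ read
$$G_{C_j}v_j=S_{C_j}+\sum_O(S_O-G_Oe_O).$$
Here $G_{C_j}\succeq\kappa I_j/6$. Also, (5) and (9) give $\|S_A\|^2=o(I_j\lambda(I_j))$ for every $A\subset R_j$. This proves the first part of (10). The second follows from $|f_A(v_j)|\le CI_j\|v_j\|^2+2\|v_j\|\|S_A\|$.

*Step 4. Every segment is a main segment.*

First suppose that a segment $B\ne\widehat R_j$ lies inside $R_j$. By Step 2 it is adjacent to $\widehat R_j$. Extend $\widehat R_j$, with its coefficient, over $B$. This saves at least $\lambda(|B|)\ge\lambda(I_j)$ and costs at most $f_B(v_j)+\Xi_B=o(\lambda(|B|))$, a contradiction.

Any remaining segment $M$ that is not main crosses a true break, and it contains no whole regime. So $M=M_1\cup M_2$ with $M_1\subsetneq R_j$ and $M_2\subsetneq R_{j+1}$ for some $j$. Its left neighbor either lies inside $R_j$ or is the only other segment meeting $R_j$. In both cases that neighbor is $\widehat R_j$. Similarly, the right neighbor is $\widehat R_{j+1}$.

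Let $n=|M|$, and let $e_1$ and $e_2$ be the coefficient errors on $M_1$ and $M_2$. By symmetry, assume $|M_2|\ge n/2$. Then $n\le2I_{j+1}$, so (6) and (7) give $\lambda(I_{j+1})\le2\lambda(n)$ and $\Xi_{M_2}=o(\lambda(n))$.

Compare the minimizer with the fit that extends both neighbors of $M$ to $T_j^*$. Optimality gives
$$f_{M_1}(e_1)+f_{M_2}(e_2)+\lambda(n)\le f_{M_1}(v_j)+f_{M_2}(v_{j+1}).$$
By (10), it follows that
$$f_{M_1}(e_1)\le o(\lambda(I_j))-\lambda(n)/2.\tag{11}$$

Suppose that $n\le2C_1\Lambda_T$. Then (6) gives $\lambda(I_j)\le\lambda(h)\le2C_1\lambda(n)$. Also $\Xi_{M_1}\le C\Lambda_T\le C\lambda^*(n)=o(\lambda(n))$. So (11) contradicts $f_{M_1}(e_1)\ge-\Xi_{M_1}$.

Suppose instead that $n>2C_1\Lambda_T$. Now $\Xi_{M_1}$ may exceed $\lambda(n)$, and we use the normal equations. By (7) and (8), $\|G_{M_1}\|\le C(n\wedge I_j)$. By (6), $(n\wedge I_j)\lambda(I_j)\le n\lambda(n)$. Hence (5), (9) and (11) give
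$$\|S_{M_1}-G_{M_1}e_1\|^2+\|S_{M_2}\|^2=o(n\lambda(n)).$$
The normal equations on $M$ are $G_{M_2}e_2=S_{M_2}+S_{M_1}-G_{M_1}e_1$, and $G_{M_2}\succeq\kappa n/4$ by (7). Therefore $n\|e_2\|^2=o(\lambda(n))$.

Now extend $\widehat R_{j+1}$, with its coefficient, over all of $M$. The original coefficient on $M$ is a least squares solution, so the loss rises by exactly
$$(e_2-v_{j+1})^\top G_M(e_2-v_{j+1})\le Cn\big(\|e_2\|^2+\|v_{j+1}\|^2\big)=o(\lambda(n)).$$
The penalty falls by at least $\lambda(n)$, which is again a contradiction.

Thus on $\mathcal E$ we have $\widehat m=m^*$, $\widehat\alpha_j=\alpha_j^*+v_j$ and $|\widehat T_j-T_j^*|<2r_j\le4\eta w_j$. This proves (i).

**Claim 2: the break dates.** Let $O_j$ be the interval between $T_j^*$ and $\widehat T_j$, let $d=|O_j|$, and put $\chi_j=\alpha^*_{j+1}-\alpha_j^*$. We treat $\widehat T_j>T_j^*$; the other case is symmetric. By (10) and A3(ii), $\|v_j\|+\|v_{j+1}\|=o(J_j)$.

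Move $\widehat T_j$ to $T_j^*$, keeping the coefficients. The segment $\widehat R_j$ shrinks from some length $n$ to $n-d\ge I_j/3$. By (6), the penalty rises by at most
$$\frac dn\lambda(n-d)\le\frac{9d\lambda(w_j)}{w_j}=o(J_j^2d).$$
Optimality gives $f_{O_j}(v_j-\chi_j)\le f_{O_j}(v_{j+1})+o(J_j^2d)$.

If $d\ge n_0$ and $\Delta_{O_j}\le\kappa d/2$, then $\kappa d/2\preceq G_{O_j}\preceq Cd$. The last inequality then yields $\kappa J_j^2d/4\le3J_j\Delta_{O_j}$. So, whether or not $\Delta_{O_j}\le\kappa d/2$,
$$|O_j|\ge n_0\quad\Longrightarrow\quad(J_j\wedge1)|O_j|\le C\Delta_{O_j}.\tag{12}$$

Let $H(d)$ be the maximum of $\Delta_A$ over $j\in\mathcal J$ and $A\subset[T_j^*-d,T_j^*+d)\cap[1,T]$. By Lemma 2(ii) and (4), $EH(d)\le C\psi_k(d)$. Put $\rho=\rho(k,J)$ and $d_1=\lceil\tau_T\rho\rceil$.

If $|O_j|\ge n_0\vee d_1$ for some $j\in\mathcal J$, then (12) gives $H(2^{i+1}d_1)\ge cJ2^id_1$ for some $i\ge0$. By Markov's inequality and (4), the probability of this is at most
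$$C\sum_{i\ge0}\frac{\psi_k(2^id_1)}{J2^id_1}\le C\tau_T^{\theta-1}\frac{\psi_k(\rho)}{J\rho}\le C\tau_T^{\theta-1}\to0.$$
This proves (ii).

**Claim 3: the coefficients.** On $\mathcal E$ we have $\widetilde\alpha_j-\alpha_j^*=G_{R_j}^{-1}S_{R_j}$ and $G_{R_j}\succeq\kappa I_j/2$. Lemma 2(ii) gives $S_{R_j}=O_p(\psi_1(I_j))$, which proves the first assertion.

The sets $\widehat R_j$ and $R_j$ differ by $O_{j-1}$ and $O_j$, where we take $O_0$ and $O_{m^*+1}$ to be empty. Let $i\in\{j-1,j\}$ index a break. Since $J_i$ is bounded, (12) gives
$$\|S_{O_i}\|+\|G_{O_i}\chi_i\|\le C\big(J_i|O_i|+\Delta_{O_i}\big)\le C(n_0+\Delta_{O_i}).$$
The interval $O_i$ lies in a nonrandom window of length at most $8\eta I_j$. The formulas for $\Lambda$ show that $\psi_1(8\eta I_j)=o(\psi_1(I_j))$. So $\Delta_{O_i}=o_p(\psi_1(I_j))$ by Lemma 2(ii).

The normal equations now give
$$G_{\widehat R_j}(\widehat\alpha_j-\alpha_j^*)=S_{R_j}+O_p(n_0)+o_p(\psi_1(I_j)).$$
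By (8), $\|G_{\widehat R_j}-G_{R_j}\|\le C\eta I_j$. The second assertion follows. ∎

### Appendix C: Proof of Theorem 2

**A process with rare bursts.** Long, rare excursions are a familiar obstruction to concentration for mixing sequences (see Rio, 2017). We choose their length to match the mixing bound and their height to match the tail bound.

Let $\ell=\ell_T=\lceil(\log T)/(2b)\rceil$ in cases (a) and (c), and let $\ell=\lceil T^{1/(a+1)}\rceil$ in case (b). Fix $\epsilon\in(0,1]$ and put $\pi=\epsilon\ell/T$. Define $B^2=\pi^{-1/s}$ in cases (a) and (b), and $B^2=\{\log(1/\pi)\}^{1/\gamma}$ in case (c).

Set $D=\ell B^2$. For large $T$, we have $\sigma\Lambda_T\le D=O(\Lambda_T)$ with a constant $\sigma>0$. In cases (a) and (b), $\sigma$ is proportional to $\epsilon^{-1/s}$, so it can be made arbitrarily large.

Fill $[T/3,2T/3]$ with consecutive blocks of length $\ell$. Give the blocks independent marks, equal to $+1$ or $-1$ with probability $\pi/2$ each, and to $0$ otherwise. Let $\nu_t$ be the mark at time $t$, with $\nu_t=0$ outside the blocks. Let $\varepsilon_t$ be independent symmetric signs, independent of the marks. For $X\in\{1,B\}$, define
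$$x_t=1+(X-1)|\nu_t|,\qquad u_t=\varepsilon_t+B\nu_t,\qquad \beta_t^*=0.\tag{13}$$

We check that (13) satisfies A1 and A2.

- By symmetry $E(x_tu_t)=0$, and $x_t^2\ge1$.
- We have $\zeta_t\le2$ when $\nu_t=0$, and $\zeta_t\le5B^2$ otherwise. So $E\zeta_t^s\le2^s+5^s$ in cases (a) and (b). In case (c), $E\exp(\zeta_t^\gamma/K)\le e^{2^\gamma/K}+\pi^{1-5^\gamma/K}\le2$ for large $K$ and $T$.
- The past and the future are independent at lags $k\ge\ell$. At smaller lags they share at most one mark. Resetting that mark to zero makes them independent and changes the process with probability $\pi$. Hence $\alpha_{\rm mix}(k)\le3\pi$. By the choice of $\ell$, this is below the bound in A1 for all $k<\ell$, when $K\ge6$ and $T$ is large.

Let $F$ be the event that exactly one mark is nonzero and that this mark is $+1$. Then $P(F)\to(\epsilon/6)e^{-\epsilon/3}>0$.

**Proof of (i).** Consider a model without breaks. Let $A\subset[T/4,3T/4]$ be an interval with $|A|\ge n$. Making $A$ a separate segment gives a feasible three-segment fit with total penalty at most $3\lambda(n)$. Therefore
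$$\Xi_A-\Xi_{[1,T]}>3\lambda(n)\quad\Longrightarrow\quad\widehat m\ge1.\tag{14}$$
By passing to subsequences, we may assume that the same term of (2) is the larger one for every $T$.

*Suppose that $\Lambda_T^2/\bar n\ge\log(eT/\bar n)$.* Then $\Lambda_T^2/\bar n\to\infty$. Use (13) with $X=B$. On $F$, let $A$ start at the marked block and have length $n\vee\ell$. Then $G_A\le D+n$ and $G_{[1,T]}\ge T$.

Given the marks, $\sum x_t\varepsilon_t/(\sum x_t^2)^{1/2}$ has mean zero and variance one on each of these two intervals. Hence, conditionally on $F$,
$$\Xi_A^{1/2}\ge\frac D{\sqrt{D+n}}-O_p(1),\qquad \Xi_{[1,T]}^{1/2}\le\frac D{\sqrt T}+O_p(1).$$
Moreover, $D+n=o(T)$ and
$$\frac{D^2}{D+n}\ge\frac{\sigma\wedge\sigma^2}2\cdot\frac{\Lambda_T^2}{\bar n}\ge\frac{\sigma\wedge\sigma^2}4\,\lambda^*(n)\to\infty.$$
So if $c<(\sigma\wedge\sigma^2)/12$, the condition in (14) holds with probability at least $P(F)-o(1)$. In cases (a) and (b), any finite $c$ is covered by taking $\epsilon$ small.

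*Suppose that $\Lambda_T^2/\bar n<\log(eT/\bar n)$.* Take $x_t=1$ and $u_t=\varepsilon_t$. Place $N\sim T/(3n')$ disjoint intervals of length $n'=\lceil\bar n\rceil$ in the middle third of the sample. Let $k=\lfloor(\log N)/3\rfloor$. Then $k\to\infty$, and $k\le n'$ because $\Lambda_T\ge\log T$ for large $T$.

Cut each interval into $k$ pieces of length at least $n'/(2k)$. By the Paley–Zygmund inequality and symmetry, a sum of $l$ signs is at least $\sqrt l/2$ with probability at least $3/32$. If this happens on all $k$ pieces of an interval $A$, then $\Xi_A\ge k/8$.

Each interval has this property with probability at least $(3/32)^k\ge N^{-4/5}$, independently of the others. So some interval has it with probability tending to one. Since $\Xi_{[1,T]}=O_p(1)$ and $k/8\ge(1/48-o(1))\lambda^*(n)$, (14) applies whenever $c<1/144$.

**Proof of (ii).** Let $P_0$ be the law of the data under (13) with $X=1$. This model has no breaks. For each block $Q$, let $P_Q$ be the law under
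$$x_t=1,\qquad u_t=\varepsilon_t,\qquad \beta_t^*=B\,\mathbf 1\{t\in Q\}.$$
This model has $m^*=2$, $I_{\min}=\ell$ and $J_j^2w_j=D\ge\sigma\Lambda_T$. It therefore belongs to the stated class whenever $c\le\sigma$.

Under $P_0$, conditionally on $F$ and on the marked block being $Q$, the observed data have exactly the law $P_Q$. Thus every estimator satisfies
$$P_0(\widetilde m\ne0)\ge P(F)\min_QP_Q(\widetilde m=2).$$
Either some $P_Q(\widetilde m\ne2)$ exceeds $1/2$, or $P_0(\widetilde m\ne0)\ge P(F)/2$. In both cases the worst-case error is bounded away from zero. In cases (a) and (b), $\sigma$ is arbitrarily large, so the conclusion holds for every finite $c$. ∎
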